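\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\tx}{\tilde x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Wide ReLU Networks Trained by Noisy SGD\\ Collapse to the Statistically Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
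An infinitely wide two-layer ReLU network, trained by noisy stochastic gradient descent (SGD) with weight decay, retains only finitely many distinct neurons at vanishing temperature. For $M$ samples in dimension $d$, the known bounds on this number are $O(M)$ when $d=1$ and $O(M^d)$ in general. We show that, once the data carry Gaussian noise, the number is at most $M^{d/(2d+3)}$ up to logarithmic factors. This is below $\sqrt M$ in every fixed dimension. For $d=1$, noise in the labels suffices, and the predictor has $O((M\log M)^{1/5})$ knots for arbitrary bounded inputs. The exponent is sharp for every $d$: with tuned weight decay the predictor attains the minimax rate, and for some targets no substantially narrower network of bounded norm is as accurate. The proof bounds the rank of the learnt features by the correlation between the fit and the noise, both globally and on every thin slab of inputs. It then shows that the surviving neurons are linearly independent up to small clusters. A rank bound of order $\sqrt M$ also holds for the last hidden layer at any depth, with no dependence on the dimension.
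\end{abstract}

\section{Introduction}\label{sec:intro}

Overparameterized neural networks can fit almost any labels, and yet they often predict well. A common explanation is that training discards most of the available capacity. Shevchenko, Kungurtsev and Mondelli \cite{SKM22} made this precise for univariate regression. They proved that a wide two-layer ReLU network trained by noisy SGD approaches a piecewise linear function with at most three knots between consecutive training inputs. Liang, Jacobs and Mont\'ufar \cite{LJM26} treated inputs in $\R^d$ and showed that the neurons align along $O(M^d)$ directions, where $M$ is the sample size.

These bounds do not depend on the width. However, $M$ neurons already suffice to memorize $M$ labels, so the bounds do not distinguish a network that has learnt from one that has memorized. The trade-off between the complexity of the solution and the size of the data, which \cite{SKM22} set out to quantify, therefore remains to be determined:

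\begin{center}
\begin{minipage}{0.85\textwidth}
\textit{How many neurons does training keep on noisy data? How does this number compare with the width that an optimal estimator needs?}
\end{minipage}
\end{center}

We show that the two numbers have the same order.

\begin{theorem*}[Informal]
Take any bounded data distribution on $\R^d\times\R$ and add Gaussian noise of fixed size to the inputs and the labels. With high probability over $M$ samples, the low temperature limit of noisy SGD uses at most $M^{d/(2d+3)}$ distinct neurons, up to logarithmic factors. For targets of finite norm, the bound persists down to the weight decay that gives the minimax rate, and there the exponent cannot be improved.
\end{theorem*}

For $d=1$, the number of knots drops from order $M$ to order $M^{1/5}$, so almost all intervals between training inputs contain no knot. Some noise is needed for this: we give bounded labels for which every solution has about $M/4$ knots or more. Our bounds count the neurons of \emph{all} minimizers of the regularized loss together. This is what the application to noisy SGD requires, because the minimizer need not be unique and the dynamics has no reason to select the sparsest one.

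\textbf{Organization of the paper.} Section \ref{sec:related} reviews earlier work and Section \ref{sec:prel} sets up the model. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:example} contains the noiseless example. Sections \ref{sec:comparison} and \ref{sec:conclusion} give a closer comparison with the literature and some open questions. Two technical proofs are in Appendix \ref{app}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\mu\|$ for the total variation of a signed measure, and $\Sd$ for the unit sphere of $\R^{d+1}$. For $x\in\R^d$, let $\tx=(x,1)$. For $\xi\in\R^M$ and $T\subset[M]=\{1,\dots,M\}$, the vector $\xi_T$ equals $\xi$ on $T$ and vanishes elsewhere. We assume $M\ge2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change between occurrences.

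\section{Related Work}\label{sec:related}

Weight decay on a two-layer ReLU network amounts to a total variation penalty on a measure over neurons \cite{Bac17}. Representer theorems show that \emph{some} minimizer has at most $M$ atoms \cite{Bac17,PN21}. That \emph{every} minimizer is finitely supported is shown in \cite{dDB20,DBC26}, with bounds given by counting activation patterns. For univariate networks with a free skip connection, the minimum-norm interpolant is unique and has at most $M-1$ knots \cite{BF23}. Bounds independent of $M$ are available when the labels come from a small teacher network \cite{AS21,SVL22,WHCP22}.

On the statistical side, the minimax squared error over a ball of the total variation norm is $M^{-(d+3)/(2d+3)}$. Norm-regularized networks attain it up to logarithms \cite{PN23,YZ24}. These results rest on approximation and entropy estimates such as those of \cite{Mat96,SX24}. They do not say how many neurons the fitted network uses.

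Stein's identity links the size of a fitted model to its correlation with the noise. This link is classical for shape-restricted regression \cite{MW00} and for the lasso \cite{ZHT07,TT12,BZ21}, and it has been studied for estimation over measures \cite{PP22}. In univariate convex regression, knots are locally spaced at scale $M^{-1/5}$ \cite{Mam91,GJW01}.

\section{Preliminaries}\label{sec:prel}

\subsection{Mean-field Background}

We are given data $(x_i,y_i)_{i\in[M]}$ in $\R^d\times\R$ and a weight decay $\lambda>0$. A ReLU neuron is $\psi(x,\theta)=a(w\cdot x+b)_+$, with $\theta=(a,w,b)\in\R^{d+2}$. As in \cite{SKM22,LJM26}, we train a bounded smooth approximation and remove the approximation afterwards. We use
\[
\psi_m(x,\theta)=\frac{a'}{m^2}\log\big(1+e^{m^2(w'\cdot x+b')}\big),\qquad \theta'=(a',w',b')=\frac{\theta}{\sqrt{1+|\theta|^2/m^2}}.
\]
For each $x$, this function and all its derivatives in $\theta$ are bounded. Moreover,
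\begin{equation}\label{eq:approx}
|\theta'|\le|\theta|,\qquad |\psi_m(x,\theta)-\psi(x,\theta')|\le 1/m.
\end{equation}
The network $\hat f_N(x,\Theta)=N^{-1}\sum_{j=1}^N\psi_m(x,\theta_j)$ is trained by noisy SGD with step size $\varepsilon$ and inverse temperature $\beta\ge1$:
\begin{equation}\label{eq:sgd}
\theta_j^{k+1}=(1-\lambda\varepsilon)\theta_j^k+\varepsilon\big(y_{i_k}-\hat f_N(x_{i_k},\Theta^k)\big)\nabla_\theta\psi_m(x_{i_k},\theta_j^k)+\sqrt{2\varepsilon/\beta}\,g_j^k .
\end{equation}
The indices $i_k$ are uniform on $[M]$, the vectors $g_j^k$ are standard Gaussian, and the $\theta_j^0$ are drawn from a sub-Gaussian density of finite entropy, all independently.

We use the following result of \cite[Theorems 3 and 4]{MMN18}, restated in \cite[Theorem 1]{LJM26}. The free energy
\[
\mathcal F_{m,\beta}(\rho)=\frac1{2M}\sum_{i=1}^M\Big(\int\psi_m(x_i,\theta)\rho(\theta)\,d\theta-y_i\Big)^2+\frac\lambda2\int|\theta|^2\rho(\theta)\,d\theta+\frac1\beta\int\rho\log\rho
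\]
has a unique minimizer $\rho_{m,\beta}$ among probability densities with finite second moment. For every $x$, almost surely,
\begin{equation}\label{eq:mf}
\lim_{t\to\infty}\ \lim_{N\to\infty,\,\varepsilon\to0}\hat f_N\big(x,\Theta^{\lfloor t/\varepsilon\rfloor}\big)=f_{m,\beta}(x):=\int\psi_m(x,\theta)\rho_{m,\beta}(\theta)\,d\theta,
\end{equation}
where the inner limit is taken with $N/\log(N/\varepsilon)\to\infty$ and $\varepsilon\log(N/\varepsilon)\to0$.

\subsection{The Zero Temperature Problem}

For $u\in\R^{d+1}$, let $\phi(u)=((u\cdot\tx_i)_+)_{i\in[M]}$. For a signed measure $\mu$ on $\Sd$, define
\[
f_\mu(x)=\int(u\cdot\tx)_+\,d\mu(u),\qquad \Phi\mu=\int\phi\,d\mu,\qquad J_y(\mu)=\frac1{2M}|\Phi\mu-y|^2+\lambda\|\mu\|.
\]
Minimizers of $J_y$ exist by weak-$*$ compactness. The next lemma, proved in Appendix \ref{app:gamma}, shows that they describe the limit of training.

\begin{lemma}[Low temperature limit]\label{lem:gamma}
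There are minimizers $\mu_{m,\beta}$ of $J_y$ such that $\sup_x|f_{m,\beta}(x)-f_{\mu_{m,\beta}}(x)|/|\tx|\to0$ as $m,\beta\to\infty$.
\end{lemma}

\begin{definition}[Surviving neurons]
Let $\cS\subset\Sd$ be the union of the supports of all minimizers of $J_y$. For $W\subset\Sd$, let $\rk(W)=\dim\spn\phi(W)$. We set $V=\spn\phi(\cS)$ and $K=\rk(\cS)$, and we call $|\cS|$ the \emph{effective width}.
\end{definition}

Each $u\in\cS$ contributes at most one kink to the predictor, along $H_u=\{x:u\cdot\tx=0\}$. Thus $|\cS|$ bounds the number of kink hyperplanes, which are the knots when $d=1$.

The \emph{activation pattern} of $u$ on a set of inputs is the vector of indicators $1\{u\cdot\tx_i>0\}$. There are at most $2n^d$ patterns on $n\ge1$ inputs \cite{Cov65}. The following facts are standard; for (ii), see \cite{dDB20,LJM26}.

\begin{lemma}[Structure of minimizers]\label{lem:basic}
All minimizers of $J_y$ have the same fit $\hat y(y)=\Phi\mu$, and the following hold.
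\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|\hat y(y)-\hat y(y')|^2\le\ip{\hat y(y)-\hat y(y')}{y-y'}$ for all $y,y'$.
\item Each $u\in\cS$ has the same sign in every minimizer that uses it. If $u\neq u'$ in $\cS$ have equal signs, then $(u\cdot\tx_i)(u'\cdot\tx_i)<0$ for some $i$. In particular, $\cS$ is finite.
\item $\hat y(y+v)=\hat y(y)+v$ for all sufficiently small $v\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\hat y$ is the proximal map of the closed convex function $z\mapsto M\lambda\inf\{\|\mu\|:\Phi\mu=z\}$. This gives uniqueness of the fit and (i). A measure $\mu$ is a minimizer if and only if $g(u)=\ip{y-\Phi\mu}{\phi(u)}/(M\lambda)$ satisfies
\begin{equation}\label{eq:kkt}
|g|\le1\text{ on }\Sd,\qquad g=\pm1\text{ on the support of }\mu_\pm .
\end{equation}
The function $g$ is common to all minimizers, so it determines the signs. If no input strictly separates $u$ and $u'$, then $\phi(u+u')=\phi(u)+\phi(u')$. For equal signs this gives $2=|g(u+u')|\le|u+u'|$, so $u=u'$. This proves (ii).

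An average of finitely many minimizers has support exactly $\cS$. For small $v\in V$, we can change its coefficients slightly so that the fit increases by $v$. With labels $y+v$, the residual and the signs are unchanged. Hence \eqref{eq:kkt} still holds, which proves (iii).
\end{proof}

\section{Main Results}\label{sec:main}

Let $\sigma>0$ be the level of label noise, let $R\ge1$ be a bound on the inputs, and let $B>0$ be a norm budget. Define
\[
L=\log\big(2M(1+RB/\sigma)\big),\qquad K_*=\Big(\frac{R^2B^2ML}{\sigma^2}\Big)^{\frac d{2d+3}}+L .
\]
We work under two conditions, in which $C_0=C_0(d)$ is a sufficiently large constant.
\begin{enumerate}[label=\textbf{A\arabic*.},itemsep=0pt]
\item $y=y^0+\sigma\xi$, where $\xi\sim\mathcal N(0,I_M)$ is independent of the inputs and of $y^0$.
\item $\min J_{y^0}\le\lambda B$ and $\lambda\ge C_0\sigma^2K_*/(BM)$.
\end{enumerate}
The noise $\xi$ is part of the data and is unrelated to the noise in \eqref{eq:sgd}. Since $K_*/B\to0$ as $B\to\infty$, condition \textbf{A2} holds for given $y^0$ and $\lambda$ once $B$ is large enough. In the following two cases, $B$ does not grow with $M$.
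\begin{itemize}[itemsep=0pt]
\item \emph{Constant regularization.} For arbitrary labels with $|y_i^0|\le1$ and fixed $\lambda$, condition \textbf{A2} holds with $B=1/(2\lambda)$ for all large $M$.
\item \emph{Vanishing regularization.} If $y_i^0=f_{\mu^*}(x_i)$ with $\|\mu^*\|\le B$, then \textbf{A2} allows every $\lambda$ down to $M^{-(d+3)/(2d+3)}$, up to logarithmic factors.
\end{itemize}

Our first result makes no assumption on the position of the inputs.

\begin{theorem}[Sublinear rank]\label{thm:rank}
Let the inputs be fixed, with $|\tx_i|\le R$, and assume \textbf{A1}--\textbf{A2}. With probability at least $1-M^{-2}$,
\[
K\le CK_*\qquad\text{and}\qquad|\cS|\le 2^{d+2}K^d .
\]
In particular, for $d=1$, the knots of all minimizers lie in a single set of at most $C(R^2B^2ML/\sigma^2)^{1/5}+CL$ points.
\end{theorem}

For $d\ge2$, the passage from $K$ to $|\cS|$ loses a power, because the features of the surviving neurons may be linearly dependent. Our main result removes this loss when the inputs are noisy as well.
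\begin{enumerate}[label=\textbf{A\arabic*.},start=3]
\item The inputs are i.i.d.\ with law $P=P_0*\mathcal N(0,\tau^2I_d)$, where $P_0$ is any distribution on the unit ball and $0<\tau\le1$. In the definition of $K_*$ we take $R=2+\sqrt d+3\sqrt{\log M}$.
\end{enumerate}
This is the setting of smoothed analysis \cite{ST04}, and it includes standard Gaussian inputs. The labels $y^0$ may depend on the inputs in any way, provided that \textbf{A2} holds almost surely.

\begin{theorem}[Sublinear effective width]\label{thm:width}
Assume \textbf{A1}--\textbf{A3}, and let $\ell=(2+B/\sigma)\tau^{-1}\log(eM)$. With probability at least $1-5M^{-2}$,
\[
|\cS|\le \ell^{\,C}\,M^{\frac d{2d+3}} .
\]
\end{theorem}

The exponent has an informal explanation. Split $\Sd$ into $h^{-d}$ cells of diameter $h$, each carrying mass about $Bh^d$. Merging the neurons of one cell affects about $Mh$ fitted values, each by about $Bh^{d+1}$. The change has norm $Bh^d\sqrt{Mh^3}$, and this is below the noise level $\sigma$ once $h^{-d}$ exceeds $(B^2M/\sigma^2)^{d/(2d+3)}$. The theorem shows that structure below this resolution is not merely small. Up to logarithmic factors in the count, it is absent from the solution.

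Combining Theorems \ref{thm:rank} and \ref{thm:width} with \eqref{eq:mf} and Lemma \ref{lem:gamma} gives the statement about training.

\begin{corollary}[Noisy SGD solution]\label{cor:sgd}
On the event of Theorem \ref{thm:width}, there is a set $\cS$ of at most $\ell^CM^{d/(2d+3)}$ directions, independent of the initialization and of $(m,\beta)$, and there are measures $\mu_{m,\beta}$ supported on $\cS$, such that for every $x\in\R^d$, almost surely,
\[
\lim_{m,\beta\to\infty}\ \lim_{t\to\infty}\ \lim_{N\to\infty,\,\varepsilon\to0}\big|\hat f_N\big(x,\Theta^{\lfloor t/\varepsilon\rfloor}\big)-f_{\mu_{m,\beta}}(x)\big|=0 .
\]
For $d=1$ and arbitrary inputs, the same holds on the event of Theorem \ref{thm:rank}, with $|\cS|\le CK_*$.
\end{corollary}

Next, we show that the exponent is sharp.

\begin{theorem}[Optimality]\label{thm:lower}
Assume \textbf{A1} and \textbf{A3}, with $d,\sigma,\tau$ fixed. Let $y_i^0=f^*(x_i)$, where $f^*=f_{\mu^*}$ and $\|\mu^*\|\le B=1$, and let $\lambda=C_0\sigma^2K_*/M$. For all large $M$, with probability at least $1-6M^{-2}$, every minimizer $\mu$ satisfies
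\begin{equation}\label{eq:risk}
\|\mu\|\le2,\qquad \|f_\mu-f^*\|_{L^2(P)}^2\le(\log M)^{C}M^{-\frac{d+3}{2d+3}} .
\end{equation}
Moreover, there are a constant $C'=C'(d)$ and one such target $f^*$, independent of $M$, with the following property. For all large $M$, every finite network satisfying \eqref{eq:risk} has at least $(\log M)^{-C'}M^{d/(2d+3)}$ kink hyperplanes.
\end{theorem}

For this target, every minimizer thus has $M^{d/(2d+3)+o(1)}$ kinks with high probability. The lower bound applies to any network satisfying \eqref{eq:risk}, even one built with full knowledge of $f^*$. In this sense, noisy SGD starts from infinite width and ends at the smallest width compatible with its accuracy.

Finally, the bound on the rank needs neither convexity nor low dimension. Consider networks $f_\Theta(x)=a\cdot(W_{D-1}\cdots(W_1\tx)_+\cdots)_+$ of depth $D\ge2$ and arbitrary finite widths. Let $|\Theta|^2$ be the sum of the squares of all the weights.

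\begin{theorem}[Any depth and dimension]\label{thm:deep}
Let the inputs be fixed, with $|\tx_i|\le R$, and assume \textbf{A1} with $|y_i^0|\le1$ and $\sigma\le1$. Let $K_D$ be the largest rank of the matrix of last hidden layer activations on the inputs, over all global minimizers of $\frac1{2M}\sum_i(f_\Theta(x_i)-y_i)^2+\frac\lambda2|\Theta|^2$. Then
\[
\E K_D\le C_D\,R\,\lambda^{-D/2}\sqrt M/\sigma,
\]
where $C_D$ depends only on $D$.
\end{theorem}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Roadmap of the Argument}

By Lemma \ref{lem:basic}(iii), the fit copies any small change of the labels along $V$. A large rank therefore forces the fit to correlate with the noise. Lemma \ref{lem:key} turns this into an exponential inequality that holds on every subset of the data. Lemmas \ref{lem:subspace} and \ref{lem:noise} show that a network of bounded norm has correlation at most $CK_*$. Together with a counting argument, this gives Theorem \ref{thm:rank}.

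For Theorem \ref{thm:width}, we apply Lemma \ref{lem:key} to the inputs in every thin slab. It shows that the surviving neurons whose kinks lie in a slab with $n$ inputs have rank at most about $\sqrt n$ (Lemma \ref{lem:local}). We then group $\cS$ into small clusters and pick one neuron from each. A minimal linear dependence among these neurons would define a network that vanishes at all inputs. The local rank bound keeps its kinks from crowding, so this network is nonzero on a large set (Lemma \ref{lem:room}). Random inputs cannot miss such a set. Hence the chosen neurons are independent, and there are at most $K$ of them.

Throughout, we set $t_0=(2d+10)L$, so that $e^{-t_0}\le(2M)^{-2d-10}$.

\subsection{Proof of Theorem \ref{thm:rank}}

In this subsection the inputs and $y^0$ are fixed. For $T\subset[M]$, let $V_T$ be the space of vectors in $V$ that vanish outside $T$, and let
\[
Z_T=\sigma^{-1}\ip{\xi_T}{\hat y(y)-\hat y(y-\sigma\xi_T)} .
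\]

\begin{lemma}[Rank is bounded by correlation with the noise]\label{lem:key}
For each fixed $T$, with probability at least $1-e^{-t_0}$, we have $\dim V_T\le3Z_T+2t_0$.
\end{lemma}
\begin{proof}
Condition on the noise outside $T$, so that $y'=y-\sigma\xi_T$ is fixed. For $z\in\R^T$, set
\[
F(z)=\sigma^{-1}\big(\hat y(y'+\sigma z)-\hat y(y')\big)_T .
\]
Then $F(0)=0$ and $Z_T=\ip{\xi_T}{F(\xi_T)}$. Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:firm}
|F(z)-F(z')|^2\le\ip{F(z)-F(z')}{z-z'} .
\end{equation}
Thus $F$ is Lipschitz and monotone, and $z\mapsto z+F(z)$ is injective.

Let $z$ be a point of differentiability of $F$. By monotonicity, all eigenvalues of $\nabla F(z)$ have nonnegative real part. By Lemma \ref{lem:basic}(iii), $\nabla F(z)$ is the identity on the space $V_T$ associated with the labels $y'+\sigma z$. Hence
\[
\mathcal J(z):=|\det(I+\nabla F(z))|\ge2^{\dim V_T}.
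\]
Let $\gamma$ be the standard Gaussian density on $\R^T$. The change of variables formula for injective Lipschitz maps gives
\[
1\ge\int\gamma(z+F(z))\,\mathcal J(z)\,dz=\E\Big[\mathcal J(\xi_T)\,e^{-Z_T-|F(\xi_T)|^2/2}\Big]\ge\E\Big[\mathcal J(\xi_T)\,e^{-3Z_T/2}\Big],
\]
where the last step is \eqref{eq:firm} with $z'=0$. By Markov's inequality, $(\log2)\dim V_T\le\frac32Z_T+t_0$ with probability at least $1-e^{-t_0}$. Since $Z_T\ge0$, the claim follows.
\end{proof}

To bound the correlation, we approximate all features by one subspace. As in \cite{Mat96}, we control angles and activation patterns at the same time.

\begin{lemma}[Linear approximation of the features]\label{lem:subspace}
For every $h\in(0,1]$, there is a subspace $U\subset\R^M$ of dimension at most $Ch^{-d}$ such that every $\phi(u)$, $u\in\Sd$, is within distance $CR\sqrt{Mh^3}$ of $U$.
\end{lemma}
\begin{proof}
We use the following form of the packing lemma. For any probability measure $\nu$ on $\R^{d+1}$, a family of half-spaces $\{z:u\cdot z>0\}$ whose pairwise symmetric differences have measure greater than $h$ has at most $Ch^{-d}$ members. For $d\ge2$, this holds because these half-spaces cut $O(n^d)$ subsets out of $n$ points; see \cite{Hau95} and \cite[Lemma 5.14]{Mat99}, and pass from finite sets to $\nu$ by sampling. For $d=1$, it holds because each $z$ changes sides at most twice as $u$ goes around the circle.

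Let $\nu$ be the average of the empirical measure of the $\tx_i$ and the uniform measure on $\Sd$. Let $\mathcal U\subset\Sd$ index a maximal family as above. Define $U$ as the span of the vectors
\[
\big(1\{u_0\cdot\tx_i>0\}\,v\cdot\tx_i\big)_{i\in[M]},\qquad u_0\in\mathcal U,\quad v\in\R^{d+1}.
\]
By maximality, for each $u\in\Sd$ there is $u_0\in\mathcal U$ such that $|u-u_0|\le2\pi h$ and the activation patterns of $u$ and $u_0$ differ on at most $2hM$ inputs. The vector above with $v=u$ differs from $\phi(u)$ only at these inputs. There, the difference has size $|u\cdot\tx_i|\le|(u-u_0)\cdot\tx_i|\le2\pi hR$.
\end{proof}

The next lemma allows the noise to be restricted to a subset, which will be needed for Theorem \ref{thm:width}. Splitting the noise along a subspace is a device from \cite{DHL17}.

\begin{lemma}[Bound on the correlation]\label{lem:noise}
Assume \textbf{A2} and fix $E\subset[M]$. With probability at least $1-2e^{-t_0}$,
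\[
Z:=\sigma^{-1}\ip{\xi_E}{\hat y(y^0+\sigma\xi_E)-\hat y(y^0)}\le CK_*,
\]
and every minimizer $\mu$ of $J_{y^0+\sigma\xi_E}$ satisfies $J_{y^0}(\mu)\le2\lambda B$. In particular, $\|\mu\|\le2B$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:subspace} with $h=K_*^{-1/d}$, and let $\Pi$ be the orthogonal projection onto $U$. The Gaussian process $u\mapsto\ip{\xi_E}{(I-\Pi)\phi(u)}$ on $\Sd$ has standard deviation at most $CR\sqrt{Mh^3}$. Its increments have standard deviation at most $R\sqrt M|u-u'|$. Also, $\log(2/h)\le CL$. By Dudley's entropy bound and Gaussian concentration, with probability at least $1-2e^{-t_0}$,
\begin{equation}\label{eq:gauss}
|\Pi\xi_E|\le C_1\sqrt{K_*},\qquad \sup_{u\in\Sd}|\ip{\xi_E}{(I-\Pi)\phi(u)}|\le C_1R\sqrt{Mh^3L}\le \frac{C_1\sigma K_*}{B}.
\end{equation}
Here $C_1=C_1(d)$, and the last inequality uses $RB\sqrt{ML}/\sigma\le K_*^{1+3/(2d)}$.

Let $\mu^0$ minimize $J_{y^0}$, so that $\|\mu^0\|\le B$. Expanding the squares in $J_{y^0+\sigma\xi_E}(\mu)\le J_{y^0+\sigma\xi_E}(\mu^0)$ gives
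\begin{equation}\label{eq:basicineq}
\lambda\|\mu\|\le J_{y^0}(\mu)\le\lambda B+\frac{\sigma^2Z}M\le\lambda B\Big(1+\frac Z{C_0K_*}\Big).
\end{equation}
By Lemma \ref{lem:basic}(i), $|\Phi(\mu-\mu^0)|^2\le\sigma^2Z$. Splitting $\Phi(\mu-\mu^0)$ along $U$ and $U^\perp$ and using \eqref{eq:gauss}, we get
\[
Z\le C_1\sqrt{K_*Z}+C_1K_*\frac{\|\mu\|+\|\mu^0\|}B\le C_1\sqrt{K_*Z}+2C_1K_*+\frac{C_1}{C_0}Z .
\]
If $C_0\ge2C_1$, this implies $Z\le C_2K_*$, where $C_2$ depends only on $C_1$. If also $C_0\ge C_2$, then \eqref{eq:basicineq} gives the second claim.
\end{proof}

\begin{lemma}[From rank to width]\label{lem:count}
For any data, $|\cS|\le2^{d+2}K^d$.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, $\phi(u)\ne0$ on $\cS$, so we may assume $K\ge1$. Choose $I\subset[M]$ with $|I|=K$ such that restriction to $I$ is a bijection from $V$ to $\R^I$. Group the elements of $\cS$ by their sign and their activation pattern on $I$. There are at most $4K^d$ groups. Within a group, the restriction of $\phi(u)$ to $I$ is linear in $u$. Hence there are vectors $\Lambda_i$ such that $(u\cdot\tx_i)_+=\Lambda_i\cdot u$ for all $u$ in the group and all $i\in[M]$.

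Let $W$ be a subset of a group with $|W|\ge2$. By Lemma \ref{lem:basic}(ii), there are $u,u'\in W$ and $i$ with $u\cdot\tx_i>0>u'\cdot\tx_i$. Put $W_+=\{v\in W:v\cdot\tx_i>0\}$. The vector $\Lambda_i-\tx_i$ is orthogonal to $W_+$ but not to $u'$. The vector $\Lambda_i$ is orthogonal to $W\setminus W_+$ but not to $u$. So $W$ splits into two nonempty sets, each with a strictly smaller span in $\R^{d+1}$. By induction, $|W|\le2^{\dim\spn W-1}\le2^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
For $T=E=[M]$, we have $V_T=V$ and $Z_T=Z$. Lemmas \ref{lem:key} and \ref{lem:noise} give $K\le CK_*$ with probability at least $1-3e^{-t_0}\ge1-M^{-2}$. Lemma \ref{lem:count} gives the rest.
\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}

In this subsection, $a\lesssim b$ means $a\le\ell^Cb$. Since $\ell\ge2$, this notation absorbs constants that depend on $d$. Note that $R$, $L$, $\tau^{-1}$ and $B/\sigma$ are all $\lesssim1$.

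Let $p$ be the density of $P$. As $p$ is a mixture of Gaussian densities centered in the unit ball,
\begin{equation}\label{eq:loglip}
|\nabla\log p(x)|\le(|x|+1)/\tau^2 .
\end{equation}
For $u,u'\in\Sd$, let $\dist(u,u')=\min\{|u-u'|,|u+u'|\}$, and let $\cB(u,\delta)$ be the closed ball for this distance. Define
\[
\bar p(u)=\max\{p(x):x\in H_u,\ |x|\le R+1\},\qquad T(u,\delta)=\{i:|u\cdot\tx_i|\le R\delta\},\qquad \delta_0=\frac{\tau^2}{8R^3},
\]
with $\bar p(u)=0$ if the set is empty. A $\delta_0$-separated subset of $\Sd$ has at most $C\delta_0^{-d}\lesssim1$ points.

\begin{lemma}[Typical inputs]\label{lem:inputs}
With probability at least $1-3M^{-2}$, the inputs satisfy the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\tx_i|\le R$ for all $i$.
\item $|T(u,\delta)|\lesssim1+M\bar p(u)\delta$ for all $u\in\Sd$ and $\delta\le\delta_0$.
\item If a network $f$ with $n\le M+1$ neurons vanishes at all inputs, then $P(f\ne0)\lesssim n/M$.
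\end{enumerate}
\end{lemma}
\begin{proof}
Gaussian concentration gives $P(|\tx|>R)\le M^{-9/2}$, which proves (a).

We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL05}. For a class of VC dimension $v\ge1$, with probability at least $1-M^{-5}$, the true and the empirical measure of every set in the class are each at most twice the other plus $Cv\log M/M$. For networks with $n$ neurons, the sets $\{f>0\}$ have VC dimension at most $Cn\log(2n)$ \cite{BHLM19}. Applying the inequality to $f$ and $-f$, with a union bound over $n$, proves (c).

The slabs $\{x:|\tx|\le R,\ |u\cdot\tx|\le R\delta\}$ have VC dimension at most $C$. For (b), it thus suffices to show that such a slab has measure $\lesssim\bar p(u)\delta$. Write $u=(w,b)$ and suppose that the slab is nonempty. Then $|b|\le R|w|+1/2$, and $|w|+|b|\ge1$ gives $|w|\ge1/(4R)$. Every point of the slab is therefore within $4R^2\delta\le\tau^2/(2R)$ of a point of $H_u$, and that point has norm at most $R+1$. By \eqref{eq:loglip}, $p\le e\,\bar p(u)$ on the slab. Its volume is at most $8R^2\delta(2R)^{d-1}$, which proves (b).
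\end{proof}

\begin{lemma}[Local rank and local width]\label{lem:local}
Fix $y^0$ and inputs as in Lemma \ref{lem:inputs}. With probability at least $1-M^{-2}$, for all $u\in\Sd$ and $\delta\le\delta_0$,
\begin{align}
\rk\big(\cS\cap\cB(u,\delta)\big)&\lesssim1+\sqrt{M\bar p(u)\delta},\label{eq:localrank}\\
|\cS\cap\cB(u,\delta)|&\lesssim\big(1+M\bar p(u)\delta\big)^d.\label{eq:localcount}
\end{align}
\end{lemma}
\begin{proof}
Each set $T=T(u,\delta)$ is cut out by two half-spaces, so there are at most $4M^{2d}$ such sets. Fix one of them. The Sudakov--Fernique inequality gives
\[
\E\sup_{v\in\Sd}\ip{\xi_T}{\phi(v)}\le\E\Big|\sum_{i\in T}\xi_i\tx_i\Big|\le R\sqrt{|T|}.
\]
By symmetry and concentration, $\sup_v|\ip{\xi_T}{\phi(v)}|\le R\sqrt{|T|}(1+\sqrt{2t_0})$ with probability at least $1-2e^{-t_0}$. Next, apply Lemma \ref{lem:noise} with $E=[M]$ and with $E=[M]\setminus T$. On the resulting events, $\hat y(y)-\hat y(y-\sigma\xi_T)=\Phi\nu$ for a measure with $\|\nu\|\le4B$. Hence $Z_T\lesssim\sqrt{|T|}$, and Lemma \ref{lem:key} yields
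\[
\dim V_T\lesssim1+\sqrt{|T|}.
\]
This holds for all the sets $T$ at once, except with probability $28M^{2d}e^{-t_0}\le M^{-2}$.

Now let $u'\in\cB(u,\delta)$ and $T=T(u,\delta)$. Outside $T$, the activation pattern of $u'$ equals that of $u$ or that of $-u$. The restrictions of the vectors $\phi(u')$ to $[M]\setminus T$ therefore span at most $2(d+1)$ dimensions. By rank--nullity,
\[
\rk\big(\cS\cap\cB(u,\delta)\big)\le\dim V_T+2(d+1).
\]
Also, by Lemma \ref{lem:basic}(ii), an element of $\cS$ is determined by its sign and its activation pattern. Hence $|\cS\cap\cB(u,\delta)|\le8(1+|T|)^d$. Both claims now follow from Lemma \ref{lem:inputs}(b).
\end{proof}

The next lemma is deterministic. It says that a network can vanish on most of the input space only if its kinks are crowded.

\begin{lemma}[Support of a network]\label{lem:room}
Let $\cC\subset\Sd$ be finite, with $\bar p>0$ on $\cC$ and $\dist(u,u')>0$ for distinct $u,u'\in\cC$. Let $f(x)=\sum_{u\in\cC}c_u(u\cdot\tx)_+$ with all $c_u\ne0$. Then
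\[
P(f\ne0)\gtrsim\sum_{u\in\cC}\frac{\bar p(u)}{1+\Sigma(u)},\qquad\text{where}\quad \Sigma(u)=\sum_{u'\in\cC\setminus\{u\}}\frac1{\dist(u,u')}.
\]
\end{lemma}
\begin{proof}
Fix $u=(w,b)\in\cC$, and let $x_u\in H_u$ attain the maximum defining $\bar p(u)$. Let $Q_u$ be the ball in $H_u$ with center $x_u$ and radius $\varrho=\tau^2/(4R)$. For $d=1$, it is a single point. Let $X$ be uniform on $Q_u$. We claim that, for $u'=(w',b')\in\cC\setminus\{u\}$ and $s>0$,
\begin{equation}\label{eq:smallball}
\Pr\big(|u'\cdot\tilde X|\le s\big)\lesssim s/\dist(u,u').
\end{equation}
Put $\alpha=u'\cdot\tx_u$, and let $\omega$ be the component of $w'$ orthogonal to $w$. Then $u'\cdot\tilde X=\alpha+\omega\cdot(X-x_u)$. Every unit vector $v\perp u$ can be written as $v_{d+1}\tx_u+(e,0)$, with $e\perp w$ and $|e|\le R+2$. Hence
\[
\dist(u,u')/\sqrt2\le\max_{v\perp u,\ |v|=1}u'\cdot v\le|\alpha|+(R+2)|\omega| .
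\]
If $\varrho|\omega|\le|\alpha|/2$, then $|u'\cdot\tilde X|\ge|\alpha|/2\gtrsim\dist(u,u')$ surely. Otherwise, $|\omega|\gtrsim\dist(u,u')$, and $u'\cdot\tilde X$ has a density bounded by $C/(\varrho|\omega|)$. In both cases \eqref{eq:smallball} follows.

Take $s_u=\ell^{-C}/(1+\Sigma(u))$ with $C$ large. Then $s_u\le\varrho$. By \eqref{eq:smallball} and a union bound, the set
\[
G_u=\{x\in Q_u:\ |u'\cdot\tx|>2s_u\text{ for all }u'\in\cC\setminus\{u\}\}
\]
fills at least half of $Q_u$. Its points are at distance more than $2s_u$ from every other hyperplane $H_{u'}$, because $|w'|\le1$.

Consider the cylinder $\{x+zw/|w|:x\in G_u,\ |z|\le s_u\}$. At each of its points, $H_u$ is strictly the nearest of the hyperplanes. So the cylinders for different $u$ are disjoint. For fixed $x\in G_u$, the function $z\mapsto f(x+zw/|w|)$ on $[-s_u,s_u]$ is an affine function plus $c_u|w|z_+$. It is therefore nonzero almost everywhere on at least one of the two halves of this interval. Finally, $p\ge c\,\bar p(u)$ on the cylinder, by \eqref{eq:loglip}. The cylinder thus contributes at least $c\,\bar p(u)\varrho^{d-1}s_u$ to $P(f\ne0)$. Summing over $u$ finishes the proof.
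\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
We work on the intersection of the events of Lemmas \ref{lem:inputs} and \ref{lem:local} and of Theorem \ref{thm:rank}. It has probability at least $1-5M^{-2}$. Let $A\ge1$ be a parameter. Until we choose it, the exponents hidden in $\lesssim$ do not depend on $A$.

\emph{Step 1: clusters.} Set $r(u)=\min\{\delta_0,\,A/(M\bar p(u))\}$. Go through $\cS$ in order of nonincreasing $r(u)$, and keep $u$ unless it lies in $\cB(u',r(u'))$ for some $u'$ kept earlier. The balls $\cB(u,r(u))$ of the kept points cover $\cS$. Distinct kept points satisfy
\begin{equation}\label{eq:sep}
\dist(u,u')>\max\{r(u),r(u')\}.
\end{equation}
Hence the number of kept points with $r(u)=\delta_0$ is $\lesssim1$. Let $\cS'$ be the set of the other kept points. They satisfy $r(u)=A/(M\bar p(u))$ and $M\bar p(u)\ge A$. By \eqref{eq:localcount},
\begin{equation}\label{eq:cover}
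|\cS|\lesssim A^d\,(1+|\cS'|).
\end{equation}

\emph{Step 2: a minimal dependence is not crowded.} Suppose that the vectors $\phi(u)$, $u\in\cS'$, are linearly dependent. Let $\cC\subset\cS'$ be a minimal dependent set, and let $n=|\cC|\le M+1$. By minimality, $|W|\le\rk(W)+1$ for every $W\subset\cC$. So \eqref{eq:localrank} gives
\begin{equation}\label{eq:circuit}
|\cC\cap\cB(u,\delta)|\lesssim\sqrt{M\bar p(u)\delta}\qquad\text{for }u\in\cC\text{ and }r(u)\le\delta\le\delta_0 .
\end{equation}
Call $u\in\cC$ \emph{heavy} if at least $n/2$ elements $u'\in\cC$ satisfy $\bar p(u')\le\bar p(u)$. At least $n/2$ elements are heavy. Fix a heavy $u$. The elements $u'$ just mentioned can be covered by $\lesssim1$ balls of radius $\delta_0$ centered at some of them. By \eqref{eq:circuit} and $M\bar p(u)\ge A$,
\[
n\lesssim\sqrt{M\bar p(u)}\le M\bar p(u)/\sqrt A .
\]
Now split the sum $\Sigma(u)$ into shells with radii $\delta_j=2^{-j}\delta_0$, $j\ge0$. By \eqref{eq:sep} and \eqref{eq:circuit},
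\begin{equation}\label{eq:Sigma}
1+\Sigma(u)\lesssim\frac n{\delta_0}+\sum_{j:\,\delta_j>r(u)}\frac{\sqrt{M\bar p(u)\delta_j}}{\delta_j}\lesssim n+\sqrt{\frac{M\bar p(u)}{r(u)}}\lesssim\frac{M\bar p(u)}{\sqrt A}.
\end{equation}

\emph{Step 3: contradiction.} The dependence gives a network $f(x)=\sum_{u\in\cC}c_u(u\cdot\tx)_+$ that vanishes at all inputs. All $c_u$ are nonzero, by minimality. We apply Lemma \ref{lem:room}, keep only the heavy terms, and use \eqref{eq:Sigma}. Together with Lemma \ref{lem:inputs}(c), this gives
\[
\frac{n\sqrt A}M\lesssim P(f\ne0)\lesssim\frac nM .
\]
This is impossible if $A$ is a sufficiently large power of $\ell$, with exponent depending only on $d$. For this $A$, the features of $\cS'$ are independent. Thus $|\cS'|\le K\le CK_*\lesssim M^{d/(2d+3)}$, and \eqref{eq:cover} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\cG_n$ be the class of networks $f_\mu$ with at most $n$ atoms and $\|\mu\|\le4$. Discretize the coefficients in $\ell_1$ and the directions on $\Sd$. This shows that, for $0<\eta<1$,
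\begin{equation}\label{eq:net}
\cG_n\text{ has an $\eta$-net of size }(C/\eta)^{(d+1)n}\text{ for the norm }\sup_x|f(x)|/|\tx| .
\end{equation}
The next lemma is proved in Appendix \ref{app:hard}. Here $\Omega$ is the unit ball of $\R^d$.

\begin{lemma}[A target that needs many neurons]\label{lem:hard}
There is $f^*=f_{\mu^*}$ with $\|\mu^*\|\le1$ such that, for all $n\ge1$ and $f\in\cG_n$,
\[
\|f-f^*\|_{L^2(\Omega)}\ge c\,n^{-\frac{d+3}{2d}}(\log 3n)^{-C}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The event used for Theorem \ref{thm:width} includes that of Lemma \ref{lem:noise} with $E=[M]$. On it, every minimizer satisfies
\[
\|\mu\|\le2,\qquad \frac1M\sum_i(f_\mu-f^*)^2(x_i)\le4\lambda,\qquad f_\mu\in\cG_n,\quad n=\lceil\ell^CM^{d/(2d+3)}\rceil .
\]
Take the net \eqref{eq:net} with $\eta=1/M$. For $f$ in the net, the variables $(f-f^*)^2(x_i)1\{|\tx_i|\le R\}$ are i.i.d.\ and lie in $[0,25R^2]$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-M^{-2}$, all $f$ in the net satisfy
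\[
\int_{|\tx|\le R}(f-f^*)^2\,dP\le\frac2M\sum_i(f-f^*)^2(x_i)+\frac{CR^2n\log M}M .
\]
The region $|\tx|>R$ contributes at most $C/M$, by Cauchy--Schwarz. Passing from $f_\mu$ to its nearest net point and back, we obtain $\|f_\mu-f^*\|_{L^2(P)}^2\le C(\lambda+R^2n\log M/M)$. This is \eqref{eq:risk}.

Now take $f^*$ from Lemma \ref{lem:hard}, and let a finite network $f_\mu$ with $k$ kink hyperplanes satisfy \eqref{eq:risk}. Write
\[
f_\mu(x)=\frac12\int|u\cdot\tx|\,d\mu(u)+\frac12\Big(\int u\,d\mu(u)\Big)\cdot\tx .
\]
In the first integral, each pair $\pm u\neq\pm(0,1)$ with nonzero total weight produces its own kink. Each of the two terms is a network of norm at most $\|\mu\|$. Hence $f_\mu\in\cG_{2k+4}$. The density $p$ is bounded below on $\Omega$ by a constant depending on $d$ and $\tau$. If $k\le M$, comparing Lemma \ref{lem:hard} with \eqref{eq:risk} gives $(2k+4)^{(d+3)/d}\ge(\log M)^{-C}M^{(d+3)/(2d+3)}$ for large $M$, which is the claim. If $k>M$, there is nothing to prove.
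\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}

\begin{proof}
Fix $y^0$, write $z_\Theta=(f_\Theta(x_i))_{i\in[M]}$, and define the convex function
\[
\Psi(y)=\max_\Theta\Big\{\ip y{z_\Theta}-\tfrac12|z_\Theta|^2-\tfrac{M\lambda}2|\Theta|^2\Big\}.
\]
The maximizers are the global minimizers of the training loss. Each of them satisfies $z_\Theta\in\partial\Psi(y)$. Comparison with $\Theta=0$ gives $|z_\Theta|\le2|y|$ and $|\Theta|^2\le|y|^2/(M\lambda)$.

Fix a maximizer. Let $h_j\in\R^M$ be the activation vector of neuron $j$ in the last hidden layer, and multiply the incoming and outgoing weights of this neuron by $\sqrt{1+t_j}$. The output changes by $v=\sum_jt_ja_jh_j$. The penalty changes by $\sum_jt_j\kappa_j$, where $\kappa_j$ is the share of neuron $j$ in the penalty. Optimality at $t=0$ gives $\kappa_j=\ip{y-z_\Theta}{a_jh_j}$. In particular, $a_j=0$ forces $\kappa_j=0$, and then $h_j=0$. So every small $v\in\spn\{h_j\}$ arises in this way. Using the rescaled network as a competitor at $y+v$, we get
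\[
\Psi(y+v)\ge\Psi(y)+\ip{z_\Theta}v+\tfrac12|v|^2 .
\]
By Alexandrov's theorem, $\Psi$ has a second order expansion at almost every $y$. At such a point its Hessian is positive semidefinite, and the last inequality shows that its trace is at least $K_D$. This trace is the density of the absolutely continuous part of the nonnegative measure $\Delta\Psi$. Gaussian integration by parts therefore gives
\[
\E K_D\le\sigma^{-1}\E\ip\xi{\nabla\Psi(y)}\le\sigma^{-1}\E\Big[\Big(\frac{|y|^2}{M\lambda}\Big)^{D/2}\Gamma\Big].
\]
Here $\Gamma$ is the supremum of $\ip\xi{z_\Theta}$ over networks whose layers all have Frobenius norm at most one.

By \cite[Theorem 1]{GRS18}, the same supremum with random signs in place of $\xi$ has mean at most $(\sqrt{2D\log2}+1)(\sum_i|\tx_i|^2)^{1/2}$, for arbitrary input vectors. By homogeneity, we may apply this to the vectors $|\xi_i|\tx_i$. This gives $\E\Gamma\le C_DR\sqrt M$. As $\Gamma$ is $R\sqrt M$-Lipschitz in $\xi$, also $\E\Gamma^2\le C_DR^2M$. Since $\E(|y|^2/M)^D\le C_D$, the theorem follows from Cauchy--Schwarz.
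\end{proof}

\section{Linearly Many Knots Without Noise}\label{sec:example}

We now show that the linear order of the bound in \cite{SKM22} is attained when $\sigma=0$, even for bounded data and constant $\lambda\le1$. Let $d=1$ and $M=2n$. For $0\le j\le n$, put
\[
\vartheta_j=\frac\pi3-\frac{j\pi}{12n},\qquad u_j=(\cos\vartheta_j,\sin\vartheta_j).
\]
Take $x_j=-\tan\frac{\vartheta_{j-1}+\vartheta_j}2$ for $1\le j\le n$, and $x_j=1$ for $j>n$. The neuron $u_j$ is then active exactly at the inputs with $i>j$.

For $1\le j\le n$, the chord $u_{j-1}-u_j$ equals $q_j\tx_j$ for some $0<q_j\le1/n$. Set $q_j=1/(\sqrt2n)$ for $j>n$. Then $\sum_{i>j}q_i\tx_i=u_j$ for $0\le j\le n$. For any neuron, the sum of $q_i\tx_i$ over its active inputs is therefore of the form $u_j$ or $u_0-u_j$, and it has norm at most one. Hence $g(u)=\ip q{\phi(u)}$ satisfies $|g|\le1$ on the circle, and $g(u_j)=1$.

By \eqref{eq:kkt}, the measure $\mu=n^{-1}\sum_{j=1}^n\delta_{u_j}$ is optimal for the bounded labels $y=\Phi\mu+M\lambda q$. The function $f_\mu$ is convex and has a knot between any two consecutive points of $x_1,\dots,x_n$. So no three consecutive fitted points among these are collinear. All minimizers have the same fit, and hence each of them has a knot in every interval $(x_j,x_{j+2})$ with $j\le n-2$. This gives at least $M/4-1$ knots.

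By Theorem \ref{thm:rank}, this behavior is fragile. For any $0<\eta\le2$, label noise of size $\sigma=M^{-2+\eta}$ already reduces the number of knots to $o(M)$ with high probability.

\section{Comparison with Related Work}\label{sec:comparison}

The closest results are \cite{SKM22} and \cite{LJM26}. They concern the same training limit, with a slightly different smoothing of the ReLU, and they give $O(M)$ knots and $O(M^d)$ directions, respectively. Their bounds, like those of \cite{dDB20,DBC26}, limit the number of neurons per activation pattern and hold for every dataset. We show that on noisy data almost all patterns are unused. Our bound is also polynomially smaller than the $M$ atoms given by representer theorems, although it counts the neurons of all minimizers together. In contrast to \cite{AS21,SVL22,WHCP22}, we do not assume a finite teacher.

The rate in \eqref{eq:risk} is known in closely related settings \cite{PN23,YZ24}, and we do not claim it as new. Together with the entropy bound of \cite{SX24}, it serves to prove that our width bound is sharp. Approximation theory shows that a narrow network \emph{close} to the solution exists. Theorem \ref{thm:width} shows that the solution itself is narrow.

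Bounding the size of a model through its degrees of freedom is an idea from \cite{MW00}, and the identification of the degrees of freedom with a rank is from \cite{TT12}. Lemma \ref{lem:key} is an exponential and localized version of this relation. It is akin to the Steiner formula for cones \cite{MT14}, and its proof uses the change of measure under monotone Gaussian shifts \cite{UZ00}. These arguments control a rank, which may be smaller than the number of neurons. The main new step is the use of local rank bounds at all scales to rule out linear dependencies.

\section{Concluding Remarks}\label{sec:conclusion}

On noisy data, a wide ReLU network trained by noisy SGD keeps at most $M^{d/(2d+3)}$ neurons, up to logarithms, and this is the width that minimax estimation requires.

As in \cite{SKM22,LJM26}, our statement describes the limit of training and gives no bound on the training time. The power of the logarithm in Theorem \ref{thm:width} grows with $d$, and we have not optimized it. Sharpness is proved at the statistically optimal weight decay, and we do not prove a matching lower bound for constant $\lambda$.

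Three questions remain open. The first is whether noise in the inputs is necessary when $d\ge2$. The second is whether the same law holds for discrete labels, where Lemma \ref{lem:key} is not available. The third concerns deep networks. Theorem \ref{thm:deep} controls only the rank of the last hidden layer, because rescaling an earlier neuron can move inputs across the kinks of later ones.

\appendix
\section{Technical Results}\label{app}

\subsection{Convergence of Minimizers}\label{app:gamma}

\begin{proof}[Proof of Lemma \ref{lem:gamma}]
Let $\rho$ be a probability measure with finite second moment. Define $\mu[\rho]$ as the image of $a|(w,b)|\,\rho(d\theta)$ under $\theta\mapsto(w,b)/|(w,b)|$. Then
\[
\int\psi(x,\theta)\,\rho(d\theta)=f_{\mu[\rho]}(x),\qquad \|\mu[\rho]\|\le\frac12\int|\theta|^2\rho(d\theta).
\]
Every $\mu$ arises, with equality, from a compactly supported $\rho$. Indeed, draw $u$ from $|\mu|/\|\mu\|$ and set $\theta=\|\mu\|^{1/2}(\pm1,u)$, with the sign of $\mu$ at $u$; for $\mu=0$, take $\rho=\delta_0$. Apply this to a minimizer of $J_y$, and mollify $\rho$ at a small fixed scale. The resulting density has finite entropy and compact support, on which $\psi_m(x_i,\cdot)\to\psi(x_i,\cdot)$ uniformly. Letting first $m,\beta\to\infty$ and then the scale tend to zero, we get
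\[
\limsup_{m,\beta\to\infty}\mathcal F_{m,\beta}(\rho_{m,\beta})\le\min J_y .
\]
Relative entropy with respect to the standard Gaussian is nonnegative, so $\int\rho\log\rho\ge-\frac12\int|\theta|^2\rho-C$. Therefore
\[
\mathcal F_{m,\beta}(\rho_{m,\beta})\ge\frac1{2M}\sum_i\big(f_{m,\beta}(x_i)-y_i\big)^2+\frac{\lambda-\beta^{-1}}2\int|\theta|^2\rho_{m,\beta}-\frac C\beta .
\]
In particular, the residuals and the second moments stay bounded.

Let $\nu_{m,\beta}=\mu[\rho']$, where $\rho'$ is the image of $\rho_{m,\beta}$ under $\theta\mapsto\theta'$. By \eqref{eq:approx} and the last two displays,
\[
\sup_x|f_{m,\beta}(x)-f_{\nu_{m,\beta}}(x)|\le1/m,\qquad \limsup_{m,\beta\to\infty}J_y(\nu_{m,\beta})\le\min J_y .
\]
So the measures $\nu_{m,\beta}$ are bounded, and by lower semicontinuity all their weak-$*$ limit points minimize $J_y$. The functions $u\mapsto(u\cdot z)_+$ with $|z|=1$ form a compact subset of $C(\Sd)$. Bounded weak-$*$ convergence therefore implies convergence of the predictors in the norm $\sup_x|f(x)|/|\tx|$. Hence the distance in this norm from $f_{m,\beta}$ to the set of optimal predictors tends to zero.
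\end{proof}

\subsection{Construction of the Target}\label{app:hard}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Put $s=(d+3)/(2d)$. We use the entropy lower bound of \cite{SX24}: the set $\{f_\mu:\|\mu\|\le1\}$ cannot be covered by $2^n$ balls of radius $cn^{-s}$ in $L^2(\Omega)$. For $d=1$, this is the classical bound for a ball of $C^2[-1,1]$, a multiple of which is contained in our set. Hence, for each $j$, the set contains a family $\mathcal P_j$ of $2^{2^j}$ functions at mutual distance at least $c2^{-js}$.

Draw $f_j$ uniformly from $\mathcal P_j$, independently for $j\ge2$, and set $f^*=\sum_{j\ge2}j^{-2}f_j$. This function is represented by a measure of norm at most one. Let
\[
n_j=\lfloor2^j/j^2\rfloor,\qquad \eta_j=c\,j^{-2}2^{-js}/5 .
\]
By \eqref{eq:net}, $\cG_{n_j}$ has an $\eta_j$-net in $L^2(\Omega)$ of size at most $\exp(C2^j/j)$. Condition on all the summands except $f_j$. The $2^{2^j}$ possible values of $f^*$ are $5\eta_j$-separated, so each net point is within $2\eta_j$ of at most one of them. The probability that $f^*$ is within $\eta_j$ of $\cG_{n_j}$ is thus at most $\exp(C2^j/j)\,2^{-2^j}$, which is summable in $j$.

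By the Borel--Cantelli lemma, some realization of $f^*$ is at distance more than $\eta_j$ from $\cG_{n_j}$ for all $j\ge j_0$. Given $n$, take the smallest $j\ge j_0$ with $n_j\ge n$. Then $2^j\le Cn(\log3n)^2$ and $\cG_n\subset\cG_{n_j}$, which gives the claim.
\end{proof}

\end{document}
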